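\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title[Regression under loss of identifiability]{A short proof of the
asymptotics for regression models under loss of identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of Rynkiewicz's theorem on the difference
between the sums of square errors (SSE) of the true and of the fitted
regression function. We maximize this difference first over the functions at
a fixed distance from the true one, and then over the distance. The second
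step concerns a parabola in one variable, and it gives matching upper and
lower bounds sample by sample. The original statement needs two corrections:
a positive part is missing, and the Donsker condition must also cover the
class multiplied by the noise. We prove that neither can be omitted, and that
the second is automatic under the bracketing condition used in the original
applications.
\end{abstract}
\maketitle

\section{Introduction}

This note concerns least squares regression when the true function is
identifiable but its parameters need not be. The data
$(X_t,Y_t)_{1\le t\le n}$ are independent copies of a pair $(X,Y)$ with law
$P$, where
\[
Y=f_0(X)+\eps,\qquad E(\eps\mid X)=0,\qquad E(\eps^2\mid X)=\sigma^2<\infty .
\]
We leave aside the trivial case $\sigma=0$ and write $\|\cdot\|_2$ for the norm
of $L^2(P)$. The model $\cF$ contains $f_0$, and $0<\|f-f_0\|_2<\infty$ for its
other members. Fitting the model lowers the sum of square errors (SSE) by
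\[
T_n=\sup_{f\in\cF}\Delta_n(f),\qquad
\Delta_n(f)=\sum_{t=1}^n\Big[(Y_t-f_0(X_t))^2-(Y_t-f(X_t))^2\Big].
\]

When a continuum of parameters represents $f_0$, as for a neural network with
too many hidden units, $T_n$ is described through the generalized derivative
functions
\[
d_f=\frac{f-f_0}{\|f-f_0\|_2},\qquad \cS=\{d_f:f\in\cF,\ f\ne f_0\}.
\]
Let $\cD$ be the set of $L^2$ limits of sequences $d_{f_k}$ with
$\|f_k-f_0\|_2\to0$. The main theorem of \cite{Ryn} (Theorem 2.1 there; all our
references are to the 2013 text) is, in corrected form, the expansion
\begin{equation}\label{main}
T_n=\sup_{d\in\cD}Z_n(d)_+^2+o_P(1),\qquad
Z_n(d)=\frac1{\sqrt n}\sum_{t=1}^n\eps_td(X_t),
\end{equation}
where $x_+=\max(x,0)$ and $x_+^2=(x_+)^2$.

For likelihood ratios, expansions of this kind are due to \cite{DCG},
\cite{Gas} and \cite{LS}. The proof in \cite{Ryn} follows the scheme of
\cite{Gas}. Its upper bound combines a ratio inequality, a rate of
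convergence and a localization. Its lower bound is a separate argument, which
applies an asymptotic normality theorem for M-estimators along one path at a
time and then exhausts $\cD$ by finite sets. \cite{ZV} simplify the lower bound
for star-shaped likelihood models, again through finite sets of directions.
Another approach, going back to \cite{Che}, shows that the rescaled model
converges to a cone and transfers a localized quadratic criterion to that
cone. Recent versions under loss of identifiability are given by \cite{Ekv} and
by \cite{Le}; the latter use Hausdorff convergence in $L^2$.

We cut the model into spheres instead. For $u>0$, put
\[
\cS_u=\{d_f:f\in\cF,\ \|f-f_0\|_2=u\},\qquad
m_n(u)=\sup_{d\in\cS_u}Z_n(d)_+ .
\]
Maximizing a parabola gives, under an explicit condition on the sample,
\begin{equation}\label{sandwich}
\frac{1}{1+\kappa_n}\inf_{0<u\le\delta}m_n(u)^2\ \le\ T_n\ \le\
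\frac{1}{1-\kappa_n}\sup_{0<u\le\delta}m_n(u)^2,
\end{equation}
where $\kappa_n$ is the largest error of the squared empirical norm on $\cS$.
By compactness $\cS_u$ tends to $\cD$ as $u\to0$, and both halves of
(\ref{main}) follow at once. No ratio inequality, M-estimator or argmax
theorem, Taylor expansion or envelope function is involved. Convergence of
sets is Chernoff's idea, and maximizing first at a fixed radius is a known
device for studying the error of least squares estimators (see \cite{Cha}).
Our contribution is to combine them in (\ref{sandwich}).

The statement printed in \cite{Ryn} is false if read literally, for two
reasons. First, it has no positive part, although one appears in the
likelihood results above. The printed formula is correct exactly when
$\cD=-\cD$, and it then coincides with (\ref{main}). Second, it assumes only
that $\cS$ is Donsker, while its proof uses the weak convergence of $Z_n$, that
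is, the Donsker property of
\[
\eps\cS=\{(x,y)\mapsto(y-f_0(x))\,d(x):d\in\cS\}.
\]
The introduction of \cite{Ryn} takes this to be a consequence of the former
property. It is one under mild conditions, but not always, and without it
$T_n$ can diverge. We therefore state it explicitly. Nothing else is added
to the hypotheses.

Section 2 contains the complete proof, followed by comments on the statement.
Section 3, which the proof does not use, compares the two Donsker conditions.
Section 4 treats a network whose hidden units are all redundant.

\section{Asymptotic distribution of the SSE}

We first fix the notation. Probabilities are outer probabilities where
necessary, and a supremum of nonnegative numbers over the empty set is $0$.
Let $P_n$ be the empirical measure, $\nu_n=\sqrt n(P_n-P)$, and
\begin{gather*}
\kappa_n=\sup_{d\in\cS}|P_nd^2-1|,\qquad M_n=\sup_{d\in\cS}|Z_n(d)|,\\
\omega_n(\eta)=\sup\{|Z_n(d)-Z_n(d')|:d,d'\in\cS,\ \|d-d'\|_2<\eta\}.
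\end{gather*}

A class $\cG$ is Donsker if $\nu_n$ converges weakly in $\ell^\infty(\cG)$ to a
tight limit. We use two textbook properties of a Donsker class with
$\sup_{\cG}|Pg|<\infty$; see Section 2.1.2 and Lemma 2.10.14 of \cite{VW}.
\begin{itemize}
\item[(a)] $\cG$ is totally bounded in $L^2(P)$, $\sup_{\cG}|\nu_ng|=O_P(1)$,
and for every sequence $\eta_n\to0$,
$\sup_{\|g-g'\|_2<\eta_n}|\nu_n(g-g')|=o_P(1)$.
\item[(b)] $\sup_{\cG}|P_ng^2-Pg^2|=o_P(1)$.
\end{itemize}
Note that $Z_n(d)=\nu_n(\eps d)$ and $\|\eps(d-d')\|_2=\sigma\|d-d'\|_2$. So if
$\cS$ and $\eps\cS$ are Donsker, then $\cS$ is totally bounded and
\begin{equation}\label{input}
\kappa_n=o_P(1),\qquad M_n=O_P(1),\qquad
\omega_n(\eta_n)=o_P(1)\ \text{ whenever }\eta_n\to0 .
\end{equation}
The proof in \cite{Ryn} also starts from these three estimates.

The elements of $\cD$ are defined only almost everywhere. As usual, a supremum
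of $Z_n$ over $\cD$ is therefore taken over a fixed countable dense subset
$\cD_0$. Each $d\in\cD_0$ is the limit of a sequence in $\cS$, both in $L^2$ and
almost everywhere. Hence, almost surely, $M_n$ and $\omega_n$ do not change if
$\cS$ is enlarged to $\cS\cup\cD_0$. (If all elements of $\cD$ are given as
pointwise and $L^2$ limits of sequences in $\cS$, one may also take
$\cD_0=\cD$.)

\subsection{Two-sided bound for the SSE}

The first lemma is deterministic and holds for any model.

\begin{lemma}\label{bound}
Let $\delta>0$. If $\kappa_n<1$ and $2M_n\le(1-\kappa_n)\delta\sqrt n$, then
(\ref{sandwich}) holds.
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the infimum and the supremum of $m_n(u)$ over
$0<u\le\delta$. If $\|f-f_0\|_2=u>0$ and $r=u\sqrt n$, expanding the squares
gives
\[
\Delta_n(f)=2rZ_n(d_f)-r^2P_nd_f^2 .
\]
For $u>\delta$ this is at most $r(2M_n-(1-\kappa_n)r)<0$. For $u\le\delta$ it is
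at most $2rb-(1-\kappa_n)r^2\le b^2/(1-\kappa_n)$. Since $\Delta_n(f_0)=0$, this
proves the upper bound, and also the lower bound when $a=0$.

If $a>0$, choose $r=a/(1+\kappa_n)$. Then $r\le M_n\le\delta\sqrt n$, so
$u=r/\sqrt n$ lies in $(0,\delta]$ and $m_n(u)\ge a$. The supremum over the
functions at distance $u$ from $f_0$ gives
$T_n\ge2ra-(1+\kappa_n)r^2=a^2/(1+\kappa_n)$.
\end{proof}

\subsection{Approximation of the SSE}

We keep the path condition of \cite{Ryn}, which corresponds to the
``continuous sample paths'' of \cite{LS}:
\begin{itemize}
\item[(P)] For every $d\in\cD$ there are $\alpha>0$ and functions $f_u\in\cF$,
$0<u\le\alpha$, with $\|f_u-f_0\|_2=u$ and $\|d_{f_u}-d\|_2\to0$ as $u\to0$.
\end{itemize}
Let $\rho(u)$ be the Hausdorff distance in $L^2$ between $\cS_u$ and $\cD$,
\[
\rho(u)=\max\Big\{\sup_{s\in\cS_u}\dist(s,\cD),\
\sup_{d\in\cD}\dist(d,\cS_u)\Big\},
\]
with the convention $\dist(\cdot,\emptyset)=\infty$.

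\begin{lemma}\label{spheres}
If $\cS$ is totally bounded and {\rm(P)} holds, then $\rho(u)\to0$ as $u\to0$.
\end{lemma}

\begin{proof}
The closure of $\cS$ is compact, and
$\cD=\bigcap_{\delta>0}\overline{\bigcup_{u\le\delta}\cS_u}$ is a closed subset
of it. Let $\eta>0$ and $u_k\to0$. Points $s_k\in\cS_{u_k}$ cannot all satisfy
$\dist(s_k,\cD)\ge\eta$, because they have a cluster point and it belongs to
$\cD$. Points $d_k\in\cD$ cannot all satisfy $\dist(d_k,\cS_{u_k})\ge\eta$,
because a cluster point $d\in\cD$ would have $\dist(d,\cS_{u_k})\ge\eta/2$
infinitely often, contrary to (P).
\end{proof}

The theorem now follows.

\begin{theorem}\label{thm}
If $\cS$ and $\eps\cS$ are Donsker and {\rm(P)} holds, then
\[
T_n=\sup_{d\in\cD}\Big(\frac1{\sqrt n}\sum_{t=1}^n\eps_td(X_t)\Big)_+^2+o_P(1).
\]
\end{theorem}

\begin{proof}
Put $\mu_n=\sup_{\cD}Z_n(d)_+$, $\delta_n=n^{-1/4}$ and
$\eta_n=n^{-1}+\sup_{0<u\le\delta_n}\rho(u)$. For $u\le\delta_n$, every point of
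$\cS_u$ is at distance less than $\eta_n$ from a point of $\cD_0$, and
conversely. Thus $|m_n(u)-\mu_n|\le\omega_n(\eta_n)$. By (\ref{input}), with
probability tending to one Lemma \ref{bound} applies with $\delta=\delta_n$,
and it gives
\[
\frac{(\mu_n-\omega_n(\eta_n))_+^2}{1+\kappa_n}\ \le\ T_n\ \le\
\frac{(\mu_n+\omega_n(\eta_n))^2}{1-\kappa_n}.
\]
Here $\mu_n\le M_n$, and $\eta_n\to0$ by Lemma \ref{spheres}. By (\ref{input}),
both sides equal $\mu_n^2+o_P(1)$.
\end{proof}

For the limit law we recall the usual criterion (Theorem 18.14 and Lemma 18.15
of \cite{vdV}). Bounded processes converge weakly to a tight limit if their
finite-dimensional laws converge and if, for each $\eta>0$, the index set has a
finite partition such that, for large $n$, the oscillations on all its parts
are below $\eta$ with probability at least $1-\eta$. A centered Gaussian limit
then has a version that is uniformly continuous for its standard deviation
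semimetric.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm}, there is a centered Gaussian process
$W$ on $\cD$, with continuous paths and covariance $P(dd')$, such that $T_n$
converges in distribution to $\sigma^2\sup_{d\in\cD}W(d)_+^2$.
\end{corollary}

\begin{proof}
The central limit theorem, total boundedness and (\ref{input}) give the
criterion for $Z_n$ on $\cD_0$. So $Z_n$ converges to $\sigma W$ in
$\ell^\infty(\cD_0)$, and $W$ extends continuously to $\cD$. Apply the
continuous map $z\mapsto\sup z_+^2$ and Theorem \ref{thm}.
\end{proof}

\subsection{Comments on the statement}

\subsubsection*{The paths}
\cite{Ryn} also requires $u\mapsto P(Y-f_u(X))^2$ to have a second-order
expansion with positive second derivative. Under (P) this map equals
$\sigma^2+u^2$, so the requirement can be dropped.

One might instead allow paths with an arbitrary parameter and keep the
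expansion. After a change of variable this gives $\|f_u-f_0\|_2/u\to1$, which is
also enough. Indeed, fix $\lambda>1$ and replace $\cS_u$ by
$\bigcup_{u\le v\le\lambda u}\cS_v$. This set contains the direction of
$f_{u\sqrt\lambda}$ for small $u$, so Lemma \ref{spheres} is unchanged. In Lemma
\ref{bound}, the choice $r=a/(\lambda^2(1+\kappa_n))$ gives the lower bound
divided by $\lambda^2$. Conclude as before and let $\lambda$ decrease to $1$.

Some path condition is needed, in the corollary too. Let $\cF$ consist of the
constants $f_0=0$ and $\pm4^{-j}$, $j\ge0$, so that $\cD=\{\pm1\}$. Then
$T_n=Z_n(1)^2-\dist(Z_n(1),\sqrt n\cF)^2$. For $n=16^j$ the set $\sqrt n\cF$
misses $(1,4)$, so the subtracted term is at least $1$ when
$2\le Z_n(1)\le3$.

\subsubsection*{The positive part}
Theorem \ref{thm} contains the printed formula whenever that formula is valid
under its hypotheses.

\begin{proposition}\label{sign}
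Under the hypotheses of Theorem \ref{thm}, $T_n=\sup_{\cD}Z_n(d)^2+o_P(1)$ if
and only if $\cD=-\cD$.
\end{proposition}

\begin{proof}
Sufficiency is clear. Suppose that $d\in\cD$ and $-d\notin\cD$. As $\cD$ is a
compact set of unit vectors, $c=\max_{e\in\cD}(-P(de))_+<1$. The Gaussian
process $W(e)-W(d)P(de)$ is independent of $W(d)$; let $B<\infty$ be its
supremum norm. The event $W(d)<-B/(1-c)$ has positive probability, and on it
\[
\sup_{e\in\cD}W(e)_+\le c|W(d)|+B<|W(d)| .
\]
Hence $\sup_{\cD}Z_n^2-\sup_{\cD}(Z_n)_+^2$ converges in law to a variable that
is not almost surely zero.
\end{proof}

\section{Donsker property for $\eps\cS$}

This section shows that the condition on $\eps\cS$ costs nothing in the usual
situations, but cannot be removed. Let $N_{[\,]}(\eta,\cS)$ be the least number
of brackets $[l,h]$ with $\|h-l\|_2<\eta$ that cover $\cS$, and put
$\|\xi\|_{2,1}=\int_0^\infty P(|\xi|>s)^{1/2}\,ds$. In the applications of
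\cite{Ryn}, the Donsker property is always derived from a polynomial bound on
$N_{[\,]}$, so they fall under case (i) below.

\begin{proposition}\label{suff}
Both $\cS$ and $\eps\cS$ are Donsker in each of these cases:
\begin{itemize}
\item[(i)] $\int_0^1\sqrt{\log N_{[\,]}(\eta,\cS)}\,d\eta<\infty$;
\item[(ii)] $\cS$ is Donsker, $\eps$ is independent of $X$, and
$\|\eps\|_{2,1}<\infty$;
\item[(iii)] $\cS$ is Donsker and $E(|\eps|^p\mid X)\le C$ for some constants
$p>2$ and $C$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) A bracket $[l,h]$ for $d$ gives the bracket
$[\eps_+l-(-\eps)_+h,\ \eps_+h-(-\eps)_+l]$ for $\eps d$, of size
$\sigma\|h-l\|_2$. Both classes thus have a finite bracketing integral, which
implies the Donsker property (Theorem 19.5 of \cite{vdV}).

(ii), (iii) There is a variable $\xi\ge|\eps|$, independent of $X$, with
$\|\xi\|_{2,1}<\infty$. In case (ii) take $\xi=|\eps|$. In case (iii), let
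$H(x,s)=P(|\eps|>s\mid X=x)$ and draw $U$ uniformly between $H(X,|\eps|)$ and
$H(X,|\eps|-)$. Given $X$, the variable $U$ is uniform on $[0,1]$, and
$U|\eps|^p\le C$ by Markov's inequality. So $\xi=(C/U)^{1/p}$ works.

Let $\zeta$ be $\xi$ times an independent random sign. For a Donsker class and
centered multipliers independent of the data with $\|\zeta\|_{2,1}<\infty$, the
process $n^{-1/2}\sum_t\zeta_t(d(X_t)-Pd)$ converges weakly to a tight limit
(Theorem 2.9.2 of \cite{VW}). Since $|Pd|\le1$, the class $\zeta\cS$ is Donsker.
A Donsker class with bounded means remains Donsker when multiplied by a fixed
bounded function (Example 2.10.10 of \cite{VW}). Multiply by $\eps/\zeta$, with
$0/0=0$.
\end{proof}

\cite{LT} proved that the $L_{2,1}$ condition is optimal in the multiplier
central limit theorem. The next construction shows that the phenomenon they
found affects $T_n$ itself, even when $\cS$ is uniformly bounded and $\cD$ is
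symmetric.

\begin{proposition}\label{counter}
Let $X$ be uniform on $[0,1)$. Let $\eps$ be independent of $X$ and centered,
with $E\eps^2<\infty$ and $\|\eps\|_{2,1}=\infty$; for instance,
$P(|\eps|>s)=(s\log s)^{-2}$ for large $s$. There is a model satisfying
{\rm(P)}, with $\cD=\{\pm1\}$ and with $\cS$ countable, uniformly bounded and
Donsker, such that $T_{2^k}\to\infty$ in probability.
\end{proposition}

\begin{proof}
By the Glivenko--Cantelli theorem and Fatou's lemma,
\[
\Lambda_n=\int_0^\infty P_n(|\eps|>s)^{1/2}\,ds\longrightarrow\infty
\quad\text{almost surely.}
\]
Choose $a_k\in(0,1/2]$ decreasing to $0$ so slowly that
$a_k\Lambda_{2^k}\to\infty$ in probability. For $k\ge1$ write $n=2^k$, cut
$[0,1)$ into $N=n^9$ equal cells, and let $\cG_k$ be the finite set of functions
\[
g=a_k\sum_{i=1}^n\pm\,i^{-1/2}\,\mathbf 1_{I_i},\qquad
I_1,\dots,I_n\text{ distinct cells}.
\]
Take $f_0=0$, and let $\cF$ consist of all constants and all functions
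$2^{-k/2}(1+g)$ with $k\ge1$ and $g\in\cG_k$. Since $|g|\le a_k$, the class
$\cS$ is bounded by $3$ and $\cD=\{\pm1\}$. The constants provide the paths.
Below we use $\sqrt m\le\sum_{i\le m}i^{-1/2}\le2\sqrt m$.

\emph{The class $\cS$ is Donsker.} We claim that for every sample size $m$,
\begin{equation}\label{claim}
P\Big(\max_{g\in\cG_k}|\nu_mg|>4a_k\Big)\le4\cdot2^{-k}.
\end{equation}
If $m\le n^3$, the $X_t$ lie in distinct cells except with probability
$m^2/N\le n^{-3}$ at most. When they do, $\sqrt m|P_mg|\le2a_k$; moreover
$\sqrt m|Pg|\le2a_k\sqrt{mn}/N\le2a_k$. If $m>n^3$, the bound
$E(\nu_m\mathbf 1_I)^4\le3/N^2+1/(mN)$ for each cell gives
\[
P\Big(\max_I|\nu_m\mathbf 1_I|>n^{-1/2}\Big)\le n^2(3/N+1/m)\le4/n,
\]
and outside this event $|\nu_mg|\le2a_k$. This proves (\ref{claim}).

The direction $d=(1+g)/\|1+g\|_2$ satisfies $|\nu_md|\le2|\nu_mg|$. So, with
probability at least $1-4\cdot2^{-K}$, all directions coming from indices $k>K$
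have $|\nu_md|\le8a_K$. The rest of $\cS$ is finite, and the criterion recalled
before Corollary \ref{cor} applies.

\emph{The statistic diverges.} Take a sample of size $n=2^k$. With probability
tending to one, the $X_t$ lie in distinct cells. Let $|\eps|_{(i)}$ be the
$i$-th largest of the $|\eps_t|$. Choose $g\in\cG_k$ so that $I_i$ is the cell of
that observation and carries the sign of its noise. Then
\[
Z_n(g)=\frac{a_k}{\sqrt n}\sum_{i=1}^n\frac{|\eps|_{(i)}}{\sqrt i}
=\frac{a_k}{\sqrt n}\int_0^\infty\sum_{i\le nP_n(|\eps|>s)}i^{-1/2}\,ds
\ \ge\ a_k\Lambda_n .
\]
Therefore $T_n\ge\Delta_n(n^{-1/2}(1+g))\ge2Z_n(1)+2a_k\Lambda_n-9/4$, which
tends to infinity in probability.
\end{proof}

\section{Application to regression with neural networks}

The last section of \cite{Ryn} applies the main theorem to perceptrons with one
hidden layer, after an entropy bound and a description of $\cD$. Those
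computations are independent of the proof of the theorem, and we do not revisit
them. We give a case that can be checked directly and in which the positive
part matters.

\subsection{The model}
Let $\phi(s)=1/(1+e^{-s})$, let $X\in\mathbb R^p$ satisfy $E\|X\|^2<\infty$, and
fix $A>0$ and a nonempty compact set $V\subset\mathbb R^{p+1}$. The model
consists of the functions
\[
f(x)=\sum_{i=1}^ka_i\phi(w_i^Tx+b_i),\qquad 0\le a_i\le A,\quad(w_i,b_i)\in V,
\]
and $f_0=0$. None of the $(w_i,b_i)$ is identifiable.

\subsection{Asymptotic distribution of the difference of SSE}
The elements of $\cS$ are the functions $d_\theta=g_\theta/\|g_\theta\|_2$,
where $g_\theta(x)=\sum_iq_i\phi(w_i^Tx+b_i)$, $q$ is a probability vector, and
$\theta=(q,w,b)$ ranges over a compact set. We have $0<g_\theta<1$ and
\[
\|g_\theta\|_2\ge Pg_\theta\ge c:=\min_{(w,b)\in V}E\phi(w^TX+b)>0 .
\]
As $\phi$ is Lipschitz, it follows that
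$|d_\theta(x)-d_{\theta'}(x)|\le C(1+\|x\|)\|\theta-\theta'\|$ for a constant
$C$. So $\cS$ is compact, and a grid of values of $\theta$ bounds
$N_{[\,]}(\eta,\cS)$ by a polynomial in $1/\eta$. Proposition \ref{suff}(i)
applies. For $0<u\le cA$ every function $ud_\theta$ belongs to $\cF$, so
$\cS_u=\cS=\cD$ and (P) holds. By Corollary \ref{cor}, $T_n$ converges in
distribution to
\[
\sigma^2\sup_\theta W(d_\theta)_+^2 .
\]
All the $d_\theta$ are positive, so $\cD\ne-\cD$, and by Proposition \ref{sign}
the positive part cannot be removed.

\end{document}
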